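# Approximate Tensor Rank of Value Functions for Mixing Multi-agent Systems: a Sharp Law under Bounded Branching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor trees write the satisfaction probability of decoupled stochastic agents as a sum of rank-1 tensors, whose number can grow exponentially with the horizon. We ask how many terms are needed for uniform accuracy $\varepsilon$. Suppose that the policy is decoupled, that every agent forgets its initial state at rate $\rho<1$ in Hilbert's metric, and that every automaton mode has at most $K$ conjunctive transitions that avoid the sink. Then the worst-case rank is $\Theta(\varepsilon^{-\gamma})$ with $\gamma=\log K/(2\log(1/\rho))$. The upper bound does not depend on the horizon, the number of agents, the grid or the number of modes. It is attained by merging vertices through geometric means, which always preserves a certified lower bound. For finite abstractions, such an approximation can be computed in time linear in the number of agents and polynomial in the horizon. Pruning can need exponentially many vertices under the same assumptions. For automata with $|Q|$ modes, we also prove the rank bound $O(|Q|\varepsilon^{-2})$.

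## 1. Introduction

Robot fleets and other large teams of uncertain systems need controllers with quantitative guarantees on temporal-logic tasks. Dynamic programming supplies such guarantees, but its value functions live on the joint state space. For decoupled agents, Wang et al. (2025a) showed that the value function of a decoupled policy is a sum of rank-1 tensors, one for each accepting path of the automaton. Wang et al. (2025b) carried this *tensor tree* over to continuous-state agents. Its memory is the number of terms times the sum of the local grid sizes.

The benefit therefore depends on the number of terms, and the known bound on it is exponential in the horizon (Wang et al., 2025a, Thm. 1). Pruning small leaves is sound, but has no accuracy guarantee. Later work shares factors between identical agents (Qiu et al., 2026) and treats ambiguity sets (Wang et al., 2026). Both still limit the growth of the tree by pruning. To our knowledge, it has not been asked whether the *value function itself* needs a growing rank, or only this representation of it.

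Noisy agents forget their initial states, which suggests using filter stability (Birkhoff, 1957; Atar and Zeitouni, 1997). Forgetting underlies product approximations of beliefs (Boyen and Koller, 1998) and finite-window control (Kara and Yüksel, 2022). However, Hilbert's metric adds up over agents, so a direct application deteriorates with team size. The dimension-free results of Whiteley (2017) and Rimella and Whiteley (2019) concern Wasserstein rates and local marginals, whereas acceptance may depend on all agents at all times.

**Contributions.** For decoupled policies, forgetting agents (Assumption 1) and automata of branching at most $K$, we prove the following.

- Rank $O(\varepsilon^{-\gamma})$ suffices for a lower bound of uniform accuracy $\varepsilon$, for every horizon and team size (Theorem 1). The bound can be computed without building the full tree (Theorem 2).
- The exponent $\gamma$ is optimal when the number of modes is unrestricted (Theorem 3).
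- With a bounded number of modes, the exponent is at most $2$, however slowly the agents forget. Polynomial growth in $1/\varepsilon$ remains necessary (Theorem 4).

Our merging rule is the *condensation* of geometric programming (Duffin, 1970). Merging mode histories is also classical in switching estimation (Ackerson and Fu, 1970), and Theorem 4 uses Maurey's sampling method (Pisier, 1981). What is new is an error analysis in which neither the horizon nor the team size appears, together with the lower bounds.

## 2. Framework and approach

### 2.1 Notations

Logarithms are natural unless a base is given, and $\nu(h):=\int h\,d\nu$. A *rank-1 tensor* on $\mathbb X=\prod_{i=1}^N\mathbb X_i$ is a function $x\mapsto\prod_i v^i(x_i)$. For $\varepsilon\in(0,1)$, $\operatorname{rank}_\varepsilon(V)$ is the least number of real rank-1 tensors whose sum is within $\varepsilon$ of $V$ at every $x\in\mathbb X$.

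*Hilbert's metric* between nonzero finite measures is
$$d(\mu,\nu):=\inf\{\log(c'/c): c,c'>0,\ c\nu\le\mu\le c'\nu\}.$$
It is invariant under scaling. It does not increase when both measures are multiplied by the same nonnegative function, or lumped over the same partition. For probability measures, $d(\mu,\nu)\le\eta$ implies $\mu\le e^\eta\nu$.

### 2.2 System models

We consider $N$ agents with independent noise. Each $\mathbb X_i$ is a finite set or a Borel subset of a Euclidean space. We fix a horizon $T$ and a decoupled policy as in Wang et al. (2025b): the input of agent $i$ depends on the time $s$, its own state and the automaton mode $q$. Let $P^i_{s,q}(x_i,dy)$ be the resulting closed-loop kernel. It may be substochastic, in which case leaving $\mathbb X_i$ counts as failure.

### 2.3 Specification

The specification is a deterministic finite automaton (DFA) with modes $Q$ and accepting mode $q_f$. We delete the rejecting sink, the transitions into it and the transitions out of $q_f$. Each remaining transition $\alpha:q\to q'$ is labelled by a conjunction of agent-wise formulae, so it is triggered on a product set $A_\alpha=\prod_iA^i_\alpha$. Transitions leaving the same mode have disjoint sets.

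The DFA has *branching at most* $K\ge2$ if at most $K$ such transitions leave each mode. A single transition may involve all the agents. Define
$$\mathbf T^i_{s,\alpha}h(x_i):=\int_{A^i_\alpha}h(y)P^i_{s,q}(x_i,dy),\qquad \mathbf T_{s,\alpha}:=\bigotimes_i\mathbf T^i_{s,\alpha}.$$
The value functions satisfy $V_{q_f,t}=1$ and, for $q\ne q_f$,
$$V_{q,0}=0,\qquad V_{q,t+1}=\sum_{\alpha:q\to q'}\mathbf T_{T-1-t,\alpha}V_{q',t}.\tag{1}$$
For a path $w=\alpha_1\cdots\alpha_m$ started at time $s$, put
$$p^i_w:=\mathbf T^i_{s,\alpha_1}\cdots\mathbf T^i_{s+m-1,\alpha_m}1,\qquad p_w(x):=\prod_ip^i_w(x_i).$$
Thus $p_w(x)$ is the probability that the run from $x$ follows $w$. We suppress the start time, and write $w|j$ for the prefix of length $j$. Expanding (1) gives
$$V_{q,T}=\sum_{w:\,q\to q_f,\ |w|\le T}p_w.\tag{2}$$
The terms of (2) are the $q$-labelled vertices of the tensor tree.

### 2.4 Problem statement & Approach

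***Problem statement:*** *Determine how large $\operatorname{rank}_\varepsilon(V_{q,T})$ can be as $N$, $T$ and the state spaces grow, and compute a lower bound on $V_{q,T}$ of that rank and accuracy.*

We group the terms of (2) by their first $k$ transitions. Section 3 compares the terms within a group, and Section 4 replaces each group by one rank-1 tensor. Section 5 shows that the resulting rate is optimal. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $K$ and on the parameters $\Delta,\rho$ introduced next.

## 3. Forgetting in multi-agent systems

### 3.1 Forgetting agents

Drive agent $i$ from $x_i$ with the modes of a path $w=\alpha_1\cdots\alpha_m$. Let $\nu^i_{w,x_i}$ be the law of its state after $m$ steps, given that it visited $A^i_{\alpha_1},\dots,A^i_{\alpha_m}$ in turn.

**Assumption 1 (Forgetting).** There are $\Delta>0$ and $\rho\in(0,1)$ such that the following holds for every agent, start time and path $w$ of length $m\ge1$. Either $p^i_w\equiv0$, or $p^i_w>0$ everywhere and
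$$d(\nu^i_{w,x_i},\nu^i_{w,x_i'})\le\Delta\rho^{m-1}\qquad\forall x_i,x_i'\in\mathbb X_i.$$

This condition concerns one agent at a time.

**Proposition 1 (Sufficient conditions).**

*(a) Suppose that, for all $i$, $s$ and $\alpha:q\to q'$, the restrictions to $A^i_\alpha$ of the measures $P^i_{s,q}(x_i,\cdot)$ are either all zero or pairwise within distance $\Delta$. Then Assumption 1 holds with $\rho=\tanh(\Delta/4)$.*

*(b) Suppose that each $\mathbb X_i$ is an interval of length at most $D$ and each $A^i_\alpha$ is an interval. Let the closed loop be $x_i^+=ax_i+b+\omega_i$ with $\omega_i\sim\mathcal N(0,\sigma^2)$. The coefficients may depend on $(i,s,q)$, subject to $|a|\le\rho<1$. Then Assumption 1 holds with this $\rho$ and $\Delta=\rho D^2/\sigma^2$.*

*Proof.* Birkhoff's theorem states that a nonnegative kernel whose rows are pairwise within distance $\Delta$ contracts $d$ by the factor $\tanh(\Delta/4)$ (Birkhoff, 1957; Le Gland and Oudjane, 2004). Applying it to steps $2,\dots,m$ proves (a). Part (b) is proved in the Appendix. ∎

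For example, let $x_i^+=f_i(x_i,u_i)+\omega_i$ with $\omega_i\sim\mathcal N(0,\sigma^2I)$. Let $\mathbb X_i$ and the range of $f_i$ have diameters at most $D$ and $D'$. The logarithm of the ratio of two transition densities is affine, with oscillation at most $DD'/\sigma^2$ on $\mathbb X_i$. Hence (a) holds with $\Delta=DD'/\sigma^2$ for every decoupled policy, both for the system and for all its grid abstractions.

The case $m=1$ of Assumption 1 is the hypothesis of (a). One may therefore always take $\rho\le\tanh(\Delta/4)$.

### 3.2 From one agent to the team

We compare logarithms of probabilities multiplicatively, because such a comparison survives summation over agents.

**Lemma 1.** *Let $\mu,\nu$ be probability measures with $d(\mu,\nu)\le\eta$, and let $0\le h\le1$ with $\nu(h)>0$. Then*
$$e^{-\eta}\log\frac1{\nu(h)}\le\log\frac1{\mu(h)}\le e^{\eta}\log\frac1{\nu(h)}.$$

*Proof.* The odds $o_\mu:=\mu(1-h)/\mu(h)$ satisfy $o_\mu\le e^\eta o_\nu$. By concavity of the logarithm,
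$$\log\frac1{\mu(h)}=\log(1+o_\mu)\le\log(1+e^\eta o_\nu)\le e^\eta\log(1+o_\nu).$$
Exchanging $\mu$ and $\nu$ gives the other inequality. ∎

Fix any reference state $x^\circ\in\mathbb X$. For a path with $p_w\not\equiv0$ and $2\le j\le|w|$, the conditional probability of its $j$-th transition is
$$r_j(x,w):=\frac{p_{w|j}(x)}{p_{w|j-1}(x)}=\prod_ir^i_j(x_i,w),\qquad r^i_j(x_i,w):=\nu^i_{w|j-1,x_i}(h^i_j),\tag{3}$$
where $h^i_j:=\mathbf T^i_{\alpha_j}1$ takes values in $[0,1]$. Put
$$s^i_j(w):=-\log r^i_j(x^\circ_i,w),\qquad s_j:=\sum_is^i_j,\qquad\theta_j:=\exp(\Delta\rho^{j-2})-1,$$
with $s^i_j(w):=0$ for $j>|w|$. Lemma 1 gives
$$|\log r^i_j(x_i,w)-\log r^i_j(x_i^\circ,w)|\le\theta_js^i_j(w).\tag{4}$$

Let $u=w|k$ with $k\ge1$. Define $\mu(w)$ and $L(x,w)$ by
$$\mu(w):=\frac{p_w(x^\circ)}{p_u(x^\circ)}=e^{-\sum_{j>k}s_j(w)},\qquad p_w(x)=p_u(x)\,\mu(w)\,e^{L(x,w)}.\tag{5}$$
Summing (4) over agents and steps yields
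$$|L(x,w)|\le\sum_{j>k}\theta_js_j(w).\tag{6}$$
An individual $s_j(w)$ may grow with $N$. Bounded branching, however, controls its exponential moments.

**Lemma 2.** *Let $\mathcal W$ be a finite prefix-free set of extensions of $u$. Suppose that each prefix has at most $K_j\ge1$ continuations at step $j$, and that their conditional probabilities sum to at most one. Then, for all $c_j\in[0,1]$,*
$$\sum_{w\in\mathcal W}\mu(w)\exp\Big(\sum_{j>k}c_js_j(w)\Big)\le\prod_{j>k}K_j^{c_j}.$$

*Proof.* The summand equals $\prod_{k<j\le|w|}r_j(x^\circ,w)^{1-c_j}$. By Hölder's inequality, the sum of $r_j^{1-c_j}$ over the continuations of a prefix is at most $K_j^{c_j}$. Sum from the last step backwards. Words that end early obey the same bound, since $K_j^{c_j}\ge1$. ∎

**Section summary.** Terms with a common prefix are proportional up to the factors $e^L$. The bounds on $L$ given by (6) and Lemma 2 involve neither $N$ nor $T$, because the $\theta_j$ are summable.

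## 4. Condensed tensor trees and value iteration

### 4.1 Condensation

**Definition 1 (Condensation).** For nonnegative rank-1 tensors $v_1,\dots,v_m$, let $\lambda_l:=v_l(x^\circ)/\sum_{l'}v_{l'}(x^\circ)$ and
$$\operatorname{Cond}(v_1,\dots,v_m):=\prod_{l:\lambda_l>0}(v_l/\lambda_l)^{\lambda_l}.$$
We set it to zero if all $v_l(x^\circ)$ vanish. To *condense at depth $k$* is to apply this operation to each group of terms whose paths share their first $k$ transitions. An accepting path shorter than $k$ forms its own group.

The result is a rank-1 tensor, with $i$-th factor proportional to $\prod_l(v_l^i)^{\lambda_l}$. By the inequality of arithmetic and geometric means,
$$\operatorname{Cond}(v_1,\dots,v_m)\le v_1+\dots+v_m,\tag{7}$$
with equality at $x^\circ$. Condensation is therefore sound even when Assumption 1 fails. To quantify its loss, put
$$\beta_k:=\frac{2\Delta(1+\log K)}{1-\rho}\,\rho^{k-1}.$$

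**Proposition 2 (Loss of one condensation).** *Let Assumption 1 hold and let the branching be at most $K$. Let $W_{q_f}=1$, and for $q\ne q_f$ let $W_q\le1$ be a sum of at most $R\ge1$ nonnegative rank-1 tensors. Let $U_q$ result from applying $n$ steps of (1) to $W$, term by term. For $1\le k\le n$, condensing $U_q$ at depth $k$ gives a tensor $\tilde U_q$ with at most $K^k$ terms, and*
$$0\le U_q-\tilde U_q\le e\beta^2,\qquad\beta:=\beta_k+2\Delta\rho^{n-1}\log R.$$

*Proof.* The groups are indexed by a prefix-free set of paths of length at most $k$, so there are at most $K^k$ of them. The left inequality is (7). Since $U_q\le1$, we may assume that $\beta<1$.

A nonzero term $h=\bigotimes_ih^i$ of $W_{q'}$ satisfies $\prod_i\sup h^i\le1$. We can thus rescale its factors so that $0\le h^i\le1$. For $q'\neq q_f$, regard the choice of such a term as an $(n+1)$-th letter, appended to a path of length $n$ that ends in $q'$.

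The terms of $U_q$ are then indexed by a prefix-free set of words, with $K_j=K$ for $j\le n$ and $K_{n+1}=R$. Relations (3)–(6) extend to the last letter with $h^i_{n+1}=h^i$. Its conditional probabilities sum to at most one because $W_{q'}\le1$. We discard identically zero terms. The others are positive everywhere by Assumption 1.

Since $\beta<1$, we have $\Delta\rho^{k-1}<1$, and hence $\theta_j\le2\Delta\rho^{j-2}$ for $j>k$. It follows that
$$\sum_{j=k+1}^{n+1}\theta_j(1+\log K_j)\le\beta.$$
Fix a group whose prefix $u$ has length $k$. By (6) and Lemma 2 with $c_j=\theta_j/\beta$,
$$\sum_w\mu(w)e^{|L(x,w)|/\beta}\le e.\tag{8}$$

The group sums to $p_u\sum_w\mu(w)e^{L}$. With $m:=\sum_w\mu(w)$, its condensation is
$$p_u\,m\exp\Big(\sum_w\frac{\mu(w)}mL\Big)\ \ge\ p_u\sum_w\mu(w)(1+L).$$
The terms of order zero and one in $L$ thus cancel. Comparing power series gives $e^L-1-L\le\beta^2e^{|L|/\beta}$. By (8), the group loses at most $e\beta^2p_u(x)$. Finally, $\sum_up_u(x)\le1$. ∎

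**Theorem 1 (Rank independent of horizon and team size).** *Let Assumption 1 hold and let the branching be at most $K$. For every $k\ge1$, condensing (2) at depth $k$ gives a sum $\tilde V$ of at most $K^k$ nonnegative rank-1 tensors with*
$$\tilde V\le V_{q,T}\le\tilde V+e\beta_k^2\quad\text{on }\mathbb X.$$
*Consequently, for all $N$, $T$, $|Q|$ and all state spaces,*
$$\operatorname{rank}_\varepsilon(V_{q,T})\le K^2\max\{1,e\beta_1^2/\varepsilon\}^{\gamma},\qquad\gamma:=\frac{\log K}{2\log(1/\rho)}.$$

*Proof.* If $T<k$, nothing is merged. Otherwise, apply Proposition 2 with $W_q=V_{q,0}$, $R=1$ and $n=T$. For the last claim, take the least $k\ge1$ with $e\beta_1^2\rho^{2(k-1)}\le\varepsilon$, and use $K=\rho^{-2\gamma}$. ∎

### 4.2 Condensed value iteration

Theorem 1 starts from the full tree. We avoid building that tree by condensing periodically, at a larger depth $n$.

**Algorithm 1: Condensed value iteration, with depths $n\ge k\ge1$**

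1. Set $W_{q_f}=1$, and $W_q=0$ for $q\ne q_f$.
2. For $t=1,\dots,T$:
   - apply one step of (1) term by term, prefixing the transition used to the path of each term;
   - if $n\le t<T$ and $n$ divides $T-t$, condense every $W_q$ at depth $n$.
3. Condense every $W_q$ at depth $k$, and return the results $\tilde V_q$.

**Theorem 2 (Certified computation).** *Let Assumption 1 hold and let the branching be at most $K$. Each iterate of Algorithm 1 has at most $K^{2n}$ terms per mode. The output has at most $K^k$ terms per mode, and*
$$0\le V_{q,T}-\tilde V_q\le2e\beta_k^2+5e\,nT\beta_n^2.\tag{9}$$
*If $|\mathbb X_i|\le S$ for all $i$, suitable depths give accuracy $\varepsilon$ and output rank $O(\varepsilon^{-\gamma})$ within*
$$O\Big(N\,|Q|\,S^2\,T\,\big[(T/\varepsilon)\log(2T/\varepsilon)\big]^{2\gamma}\Big)$$
*real arithmetic operations, counting $\exp$ and $\log$ as one each.*

*Proof.* If $T<2n$, only the final condensation occurs, and Theorem 1 gives (9).

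Let $T\ge2n$. The first condensation occurs after at least $n$ and fewer than $2n$ steps. Each later one occurs after $n$ further steps, applied to at most $K^n$ terms per mode. This proves the bounds on the number of terms.

The recursion (1) is monotone, so (7) gives $W_q\le V_{q,t}\le1$ throughout. It is also nonexpansive in the supremum norm over $(q,x)$, so the losses add up. There are at most $T/n$ intermediate condensations. For each of them, Proposition 2 applies with $R\le K^n$ and $\beta\le(n+1)\beta_n$. For the final one, it applies with $\beta\le\beta_k+n\beta_n$. The total loss is at most
$$e\big[(T/n)(n+1)^2\beta_n^2+2\beta_k^2+2n^2\beta_n^2\big].$$
This implies (9), because $(n+1)^2\le4n^2$ and $2n\le T$.

Choose the least $k$, and then the least $n\ge k$, that make the two terms of (9) at most $\varepsilon/2$. Then $K^k=O(\varepsilon^{-\gamma})$ and $n=O(\log(2T/\varepsilon))$, and minimality gives $K^n=O((nT/\varepsilon)^\gamma)$. In each step, a term costs $N$ matrix–vector products, and $O(NS)$ further operations if it is condensed. ∎

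**Guarantees for the concrete system.** Suppose that the agents form an abstraction with $\hat{\mathbf M}\preceq_0^{\boldsymbol\delta}\mathbf M$. By Wang et al. (2025b, Sec. 4.2), a refined controller satisfies the specification with probability at least $V_{\bar q_0,T}(\hat x_0)-\boldsymbol\delta T$, where $\bar q_0$ is the mode after the first letter. Hence $\tilde V_{\bar q_0}(\hat x_0)-\boldsymbol\delta T$ is certified as well.

**Policy optimization.** If Assumption 1 holds for all decoupled policies, as in the Gaussian example, the policy may be selected during the iteration by any rule. Inequality (9) then holds for the selected policy. We make no claim about its optimality.

## 5. Optimality of the exponent

The lower bounds rest on a standard volume estimate, proved in the Appendix.

**Lemma 3.** *Every real matrix that is entrywise within $1/8$ of $(\langle a,b\rangle/M)_{a,b\in\{\pm1\}^M}$ has rank at least $M/19$.*

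**Theorem 3 (Matching lower bound).** *Let $K\ge2$, $0<\rho\le\tanh(\Delta/4)$ and $\varepsilon\le\rho^4/32$. There are finite agents satisfying Assumption 1, a DFA of branching $K$, a mode $q$ and a horizon $T$ such that*
$$\operatorname{rank}_\varepsilon(V_{q,T})\ge\frac{(32\varepsilon)^{-\gamma}}{19K^2}-2.$$
*Hence the supremum of $\operatorname{rank}_\varepsilon(V_{q,T})$ over all instances with parameters $(K,\Delta,\rho)$ is $\Theta(\varepsilon^{-\gamma})$ as $\varepsilon\to0$.*

*Proof.* Let $T\ge2$ be the largest integer with $\rho^{2T}\ge32\varepsilon$, and let $M:=K^{T-1}$. Then $M>(32\varepsilon)^{-\gamma}/K^2$.

One agent is a fair die with $K$ faces, rolled at every step. For each $u\in\{1,\dots,K\}^{T-1}$ there are two further agents, with initial states $a_u,b_u\in\{\pm1\}$. At every step, each of them keeps its sign with probability $(1+\rho)/2$. The two rows of this kernel are at distance $4\operatorname{artanh}\rho\le\Delta$. Proposition 1(a), applied with this distance, gives Assumption 1.

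From its root $q$, the DFA records the first $T-1$ rolls $u$. At the next step, it accepts if both agents indexed by $u$ are in state $+1$. Therefore
$$V_{q,T}=\frac1{4M}\sum_u(1+\rho^Ta_u)(1+\rho^Tb_u)=f(a)+g(b)+\frac{\rho^{2T}}4\,\frac{\langle a,b\rangle}M$$
for some functions $f$ and $g$.

Take an $\varepsilon$-approximation with $R$ terms and fix the initial face of the die. This gives a matrix indexed by $(a,b)$, of rank at most $R$. Subtract $f(a)+g(b)$ and multiply by $4\rho^{-2T}$. The result has rank at most $R+2$ and is within $1/8$ of $\langle a,b\rangle/M$. Lemma 3 gives $R+2\ge M/19$. ∎

**Remark 1.** Forgetting cannot be dropped. With $\rho=1$, the same construction gives $\operatorname{rank}_{1/32}(V_{q,T})\ge K^{T-1}/19-2$.

The automata in Theorem 3 grow as $\varepsilon\to0$. For $\gamma>2$, the next theorem shows that this is unavoidable. Its proof is in the Appendix.

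**Theorem 4 (Automata with few modes).**

*(a) Let Assumption 1 hold and let the branching be at most $K$. Then $\operatorname{rank}_\varepsilon(V_{q,T})=O(|Q|\varepsilon^{-2})$, uniformly in $N$, $T$ and the state spaces.*

*(b) Let $0<\rho\le\tanh(\Delta/4)$. There is $c_\rho>0$ such that, for every sufficiently small $\varepsilon$, some instance satisfying Assumption 1, with $K=3$ and three modes besides the sink, has*
$$\operatorname{rank}_\varepsilon(V_{q,T})\ge c_\rho\,\varepsilon^{-\log2/\log(2/\rho^2)}.$$

## 6. Benchmarking

We compare condensation with pruning analytically. All numbers below follow from proved bounds, and none comes from simulation.

Consider the mutual-exclusion task $\neg(p_1\wedge p_2)\,\mathsf U\,p_3$. Proposition $p_1$ belongs to agent 1, and the mutually exclusive propositions $p_2,p_3$ belong to agent 2. The DFA accepts on $p_3$. It has the two self-loops $\neg p_1\wedge\neg p_3$ and $p_1\wedge\neg p_2\wedge\neg p_3$, so $K=3$.

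Let $T\ge6$, and let the kernels be stochastic. From every state, let $p_1$ hold next with probability in $[1/3,2/3]$. Let each of $p_2,p_3$ hold next with probability in $[1/T,2/T]$. We allow any state spaces for which Proposition 1(a) holds with $\Delta=\log4$, which is automatic when the states are the labels. Then $\rho=1/3$.

**Pruning.** At each undecided step, a decision occurs with probability at least $4/(3T)$, and it is an acceptance with conditional probability at least $3/7$. Hence
$$V_{q_0,T}\ge\tfrac37(1-e^{-4/3})>0.31.$$
The vertices of depth $t$ sum to at most $2/T$, and each is at most $(2/T)(2/3)^{t-1}$. Splitting at depth $\lceil\log_{3/2}R\rceil$ shows that any $R$ vertices sum to at most $(2/T)(\log_{3/2}R+2)$. Accuracy $0.01$, even at a single state, therefore requires $R\ge(3/2)^{0.15T-2}$ under every pruning rule.

**Condensation.** Depth $k$ gives at most $2^{k+1}-1$ groups. The error is at most $e\beta_k^2<208\cdot9^{1-k}$, which is below $0.004$ for $k=6$.

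*Table 1. Number of rank-1 terms at accuracy $0.01$.*

| Horizon $T$ | Any pruned tree | Condensed tree |
|---|---|---|
| 100 | $\ge195$ | $\le127$ |
| 500 | $\ge7\times10^{12}$ | $\le127$ |
| 1000 | $\ge10^{26}$ | $\le127$ |

The table counts terms of the final representation. For $T\le1000$, Algorithm 1 with $k=7$ and $n=11$ has error below $0.005$ by (9), and its iterates have fewer than $2^{23}$ terms.

## 7. Conclusions

For forgetting agents under decoupled policies and bounded branching, the value function has an approximate rank that is bounded in both the horizon and the team size. Its worst-case exponent is $\log K/(2\log(1/\rho))$, and condensation attains this exponent while keeping a certified lower bound.

Three limitations remain. First, $K$ grows with $N$ for some specifications, such as counting constraints, and our bounds then grow with it. Second, Proposition 1(a) is pessimistic on wide domains. It gives $\Delta=400$ for the agents of the invariance benchmark of Wang et al. (2025b), where condensation remains sound but the a-priori error bound is uninformative. Third, the exact exponent for a bounded number of modes is not determined.

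## References

Ackerson, G.A. and Fu, K.S. (1970). On state estimation in switching environments. *IEEE Trans. Autom. Control*, 15(1), 10–17.

Atar, R. and Zeitouni, O. (1997). Exponential stability for nonlinear filtering. *Ann. Inst. H. Poincaré Probab. Statist.*, 33(6), 697–725.

Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.*, 85, 219–227.

Boyen, X. and Koller, D. (1998). Tractable inference for complex stochastic processes. In *Proc. UAI*, 33–42.

Brascamp, H.J. and Lieb, E.H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 22, 366–389.

Duffin, R.J. (1970). Linearizing geometric programs. *SIAM Rev.*, 12(2), 211–227.

Kara, A.D. and Yüksel, S. (2022). Near optimality of finite memory feedback policies in partially observed Markov decision processes. *J. Mach. Learn. Res.*, 23.

Le Gland, F. and Oudjane, N. (2004). Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. *Ann. Appl. Probab.*, 14(1), 144–187.

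Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *J. Mach. Learn. Res.*, 4, 839–860.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–81*.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 335–343.

Qiu, X., Wang, R., Liu, S., and Haesaert, S. (2026). Compressing correct-by-design synthesis for stochastic homogeneous multi-agent systems with counting LTL. arXiv:2604.06868.

Rimella, L. and Whiteley, N. (2019). Exploiting locality in high-dimensional factorial hidden Markov models. arXiv:1902.01639.

Wang, R., Sun, Z., and Haesaert, S. (2025a). Unraveling tensor structures in correct-by-design controller synthesis. arXiv:2503.24085.

Wang, R., Liu, S., Sun, Z., and Haesaert, S. (2025b). Correct-by-design control synthesis of stochastic multi-agent systems: a robust tensor-based solution. arXiv:2511.06873.

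Wang, R., Delimpaltadakis, G., Laurenti, L., and Haesaert, S. (2026). Efficient control of multi-agent robust MDPs through tensor trees. arXiv:2611.13672.

Whiteley, N. (2017). Dimension-free Wasserstein contraction of nonlinear filters. arXiv:1708.01582.

## Appendix

**Proof of Proposition 1(b).** As in Whiteley (2017), we exploit log-concavity. Say that a density $\varphi$ has *parameter $v$* if $\varphi(z)e^{z^2/(2v)}$ is log-concave. Such a density has variance at most $v$ (Brascamp and Lieb, 1976), and its linear exponential tilts have the same parameter.

Rescale so that $\sigma=1$. If some interval along the path has length zero, then $p^i_w\equiv0$. Otherwise, let $\varphi_m,\varphi'_m$ be the conditional densities after $m$ steps from two initial states. Let $a_m,b_m$ be the coefficients of step $m$, and put $v_1=1$ and $v_{m+1}=1+a_{m+1}^2v_m$.

We show by induction that $\varphi'_m$ has parameter $v_m$, and that $g_m:=\log(\varphi_m/\varphi_m')$ is Lipschitz on its interval with constant $\ell_m:=D\rho^m/v_m$. Both claims are immediate for $m=1$.

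Write $a=a_{m+1}$ and $b=b_{m+1}$. On the next interval,
$$\varphi'_{m+1}(y)\propto\int e^{-(y-az-b)^2/2}\varphi'_m(z)\,dz.$$
The quadratic form $z^2/v_m+(y-az)^2-y^2/v_{m+1}$ is nonnegative by the Cauchy–Schwarz inequality. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\varphi'_{m+1}$ has parameter $v_{m+1}$.

Let $\psi_y(z)$ be the density proportional to the integrand above. It has parameter $v_m/v_{m+1}$. Differentiation shows that $dg_{m+1}/dy$ equals $a$ times the change in the mean of $\psi_y$ under the tilt $e^{g_m}$.

Since $g_m(z)-\ell_mz$ is nonincreasing and $g_m(z)+\ell_mz$ is nondecreasing, the tilted mean lies between the means under the tilts $e^{\pm\ell_mz}$. The derivative of the mean along a linear tilt is a variance. The change is therefore at most $\ell_mv_m/v_{m+1}$ in absolute value, and $|dg_{m+1}/dy|\le\ell_{m+1}$.

Finally, $v_m\ge1$, so the oscillation of $g_m$ is at most $D^2\rho^m$. This oscillation is the required Hilbert distance. ∎

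**Proof of Lemma 3.** By Hoeffding's inequality, for each $a$, at most a fraction $e^{-M/8}$ of the sign vectors $a'$ satisfy $\langle a,a'\rangle>M/2$. A greedy choice thus gives at least $e^{M/8}$ vectors with pairwise inner products at most $M/2$.

The approximating rows of two such vectors $a,a'$ differ by at least $1/4$ in column $a$. All rows have supremum norm at most $9/8$. In the row space, of dimension $r$, the open balls of radius $1/8$ around the chosen rows are disjoint and lie in a ball of radius $10/8$. Comparing volumes gives $e^{M/8}\le10^r$, so $r\ge M/19$. ∎

**Proof of Theorem 4(a).** Fix $k\ge2$, depending only on $\Delta$ and $\rho$, such that $\sum_{j>k}\theta_{j-1}\le1/12$. We keep accepting paths shorter than $k$ exactly.

Fix a path $u$ of length $k$ with $p_u\not\equiv0$. Let $w$ range over its extensions that give nonzero terms in (2). By (5), these terms sum to $p_u\,(\sum_w\mu(w)+F)$, where
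$$F(x):=\sum_w\mu(w)\big(e^{L(x,w)}-1\big).$$
We will approximate $F$ within $\varepsilon$ by an average of $R$ functions $e^{L(\cdot,w)}-1$. Each $p_ue^{L(\cdot,w)}$ has rank one and $\sum_up_u\le1$, so this gives $\operatorname{rank}_\varepsilon(V_{q,T})\le K^k(R+1)$.

Put
$$L_i(x_i,w):=\sum_{k<j\le|w|}\log\frac{r^i_j(x_i,w)}{r^i_j(x^\circ_i,w)},\qquad B_i:=\sum_{j>k}\theta_{j-1}s^i_j,\qquad B:=\sum_iB_i.$$
Then $L=\sum_iL_i$, and $|L_i|\le B_i$ by (4). Let $\|\cdot\|$ be the norm of $L^2(\mu)$.

*Step 1: a linear representation.* Let $\lambda^i_{x_i}$ be the law of agent $i$ after its first step, given that it follows all of $u$. This is $\nu^i_{\alpha_1,x_i}$ reweighted by a function that does not depend on $x_i$. Hence $\lambda^i_{x_i}\le e^\Delta\lambda^i_{x_i^\circ}$.

For $k<j\le|w|$, let $\tilde r_j(y):=\nu^i_{\alpha_2\cdots\alpha_{j-1},y}(h^i_j)$. By Lemma 1, the numbers $-\log\tilde r_j(y)$ for different $y$ are within a factor $1+\theta_{j-1}$ of each other. The probability $r^i_j(x_i^\circ,w)$ is an average of the $\tilde r_j(y)$, so $s^i_j(w)$ is within the same factor of each of them.

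Define $G^i_w(y):=\prod_{k<j\le|w|}\tilde r_j(y)/r^i_j(x_i^\circ,w)$. The comparison just made and the Markov property give
$$|\log G^i_w|\le B_i(w),\qquad e^{L_i(x_i,w)}=\lambda^i_{x_i}(G^i_w).\tag{10}$$

*Step 2: summing over agents.* Fix $j>k$, and classify the paths of length at least $j$ by the pair $\tau=(\alpha_{j-1},\alpha_j)$. There are at most $|Q|K^2$ classes.

The probability $r^i_j(x_i^\circ,w)$ is an average over $y$ of $\nu^i_{\alpha_{j-1},y}(h^i_j)$. By Lemma 1, $s^i_j(w)$ is therefore within a factor $e^\Delta$ of a number that depends only on $(i,j,\tau)$. Using this within each class, and then the Cauchy–Schwarz inequality, we obtain
$$\sum_i\|s^i_je^{3B}\|\le e^{2\Delta}\sum_\tau\|\mathbf 1_\tau s_je^{3B}\|\le e^{2\Delta}K\sqrt{|Q|}\,\|s_je^{3B}\|.$$
We have $s^2\le8e^{s/2}$ for $s\ge0$. Lemma 2 with $c_l=6\theta_{l-1}+\frac12\mathbf 1_{l=j}$, whose sum is at most one, then gives $\|s_je^{3B}\|^2\le8K$. Summing over $j$ with weights $\theta_{j-1}$ yields
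$$\sum_i\|B_ie^{3B}\|\le\tfrac14e^{2\Delta}\sqrt{K^3|Q|}.\tag{11}$$

*Step 3: sampling.* Draw $w_1,\dots,w_R$ independently from $\mu$. Assign the missing mass to a dummy word with $L_i=B_i=0$ and $G^i=1$. Let $\hat F:=R^{-1}\sum_l(e^{L(\cdot,w_l)}-1)$, and let $\sigma_l$ be independent uniform signs.

Since $\hat F-F$ vanishes at $x^\circ$, both of its one-sided suprema are nonnegative. Symmetrizing each of them gives
$$\mathbb E\sup_x|\hat F-F|\le\frac4RZ,\qquad Z:=\mathbb E\sup_x\sum_l\sigma_l\big(e^{L(x,w_l)}-1\big).$$

We use the contraction principle in the following form (Meir and Zhang, 2003). If $|\varphi_l(x)-\varphi_l(x')|\le|\psi_l(x)-\psi_l(x')|$ for all $l,x,x'$, then $\mathbb E\sup_x\sum_l\sigma_l\varphi_l(x)\le\mathbb E\sup_x\sum_l\sigma_l\psi_l(x)$.

Condition on the sample and apply this principle twice. After the first application, the supremum splits over the agents:
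$$\begin{aligned}
Z&\le\sum_i\mathbb E\sup_{x_i}\sum_l\sigma_le^{B(w_l)}L_i(x_i,w_l)\\
&\le\sum_i\mathbb E\sup_{x_i}\sum_l\sigma_le^{2B(w_l)}\big(e^{L_i(x_i,w_l)}-1\big)\\
&\le e^\Delta\sum_i\int\mathbb E\Big|\sum_l\sigma_le^{2B(w_l)}\big(G^i_{w_l}(y)-1\big)\Big|\,\lambda^i_{x_i^\circ}(dy)\\
&\le e^\Delta\sqrt R\,\sum_i\|B_ie^{3B}\|.
\end{aligned}$$
The third line uses Step 1. The last uses $|G^i_w-1|\le B_ie^{B}$, which follows from (10), and the Cauchy–Schwarz inequality.

By (11), $\mathbb E\sup_x|\hat F-F|\le e^{3\Delta}\sqrt{K^3|Q|/R}$. Some sample of size $R=\lceil e^{6\Delta}K^3|Q|\varepsilon^{-2}\rceil$ therefore has error at most $\varepsilon$. ∎

**Proof of Theorem 4(b).** Let $M=2^k$ and $T=k+1$. One agent shows independent fair signs $u_1,\dots,u_k$ at steps $1,\dots,k$. Its input then moves it to a state *stop* at step $T$. The modes $q_+$ and $q_-$ record its latest sign. From either mode, the DFA accepts if this agent is in *stop* and no other agent is *bad*.

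For each $J\subseteq\{1,\dots,k\}$ there are two further agents, each carrying a sign and a flag. Their initial signs are $a_J$ and $b_J$. At every step, the flag is redrawn and is raised with probability $1/M$, and the sign is multiplied by an independent sign of mean $\rho$. At step $j+1$ with $j\in J$, the policy also multiplies the sign by $u_j$, which it reads from the mode. An agent is *bad* if its flag is raised and its sign is $-1$. Assumption 1 holds as in Theorem 3.

Let $\chi_J(u):=\prod_{j\in J}u_j$ and $H_a:=M^{-1}\sum_Ja_J\chi_J$. Given $u$, the probability that no $a$-agent is bad at step $T$ is
$$\prod_J\Big(1-\frac{1-\rho^Ta_J\chi_J(u)}{2M}\Big)=c\,e^{\xi H_a(u)},$$
where
$$z=\frac{\rho^T}{2M-1},\qquad\xi=M\operatorname{artanh}z,\qquad c=\Big(1-\frac1{2M}\Big)^M(1-z^2)^{M/2}.$$
As $k\to\infty$, we have $\xi\sim\rho^T/2$ and $c\to e^{-1/2}$. For some functions $f$ and $g$,
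$$V_{q_+,T}=c^2\,\mathbb E_u\big[e^{\xi H_a}e^{\xi H_b}\big]=f(a)+g(b)+c^2\,\mathbb E_u\big[(e^{\xi H_a}-1)(e^{\xi H_b}-1)\big].$$

The $\chi_J$ are orthonormal, so $\mathbb E_u[H_aH_b]=\langle a,b\rangle/M^2$ and $\mathbb E_u|H_aH_b|\le1/M$. Also $|H_a|\le1$, so $|e^{\xi H_a}-1-\xi H_a|\le\xi^2|H_a|$ when $\xi\le1$. The last term above thus equals
$$\frac{c^2\xi^2}M\Big(\frac{\langle a,b\rangle}M+\zeta(a,b)\Big),\qquad|\zeta|\le3\xi.$$

For large $k$ we have $3\xi\le1/16$. As in Theorem 3, Lemma 3 then gives $\operatorname{rank}_\varepsilon(V_{q_+,T})\ge2^k/19-2$ whenever $\varepsilon\le c^2\xi^2/(16M)$. This threshold is asymptotic to a positive constant times $(\rho^2/2)^k$. Taking the largest admissible $k$ proves the claim. ∎
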